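# EFX Orientations of Multigraphs with Few Odd Multitrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider EFX orientations of symmetric multigraphs, possibly with self-loops, whose edges have one of two weights $\alpha>\beta>0$. Hsu proved that such an orientation exists if no heavy component is a non-trivial odd multitree (NTOM). We determine how far the tractability of this case extends. If $\alpha/\beta$ is part of the input, deciding existence is NP-complete with *exactly one heavy edge* and multiplicity three. Three is the threshold: with one NTOM and multiplicity at most two, the problem is in P. With $k\ge1$ NTOMs, any multiplicity and any number of heavy edges, it is solvable in time $|G|^{O(k\lceil\alpha/\beta\rceil)}$. For every fixed ratio, the problem is NP-complete when $k$ is unbounded, and an exponent linear in $k$ is necessary under the Exponential Time Hypothesis. In particular, Hsu's open case $\alpha\le q\beta$, where $q$ is the multiplicity, is NP-complete.

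## 1 Introduction

An allocation of indivisible goods is *envy-free up to any good* (EFX) if no agent prefers a proper subset of another agent's bundle to its own bundle [4]. Christodoulou et al. [6] studied instances in which the agents are the vertices of a graph and each good is an edge, valued only by its endpoints. An *orientation* gives every edge to one of its endpoints. EFX allocations exist on all multigraphs with additive utilities [1], but deciding whether an EFX orientation exists is NP-complete even for simple graphs [6].

Hsu [11] identified the obstruction for multigraphs in which each edge is worth either $\alpha$ (*heavy*) or $\beta<\alpha$ (*light*) to both endpoints. It is a component of heavy edges that forms a tree with odd multiplicities, called a *non-trivial odd multitree* (NTOM). Without NTOMs, an EFX orientation exists and can be found efficiently. With NTOMs, the problem is NP-complete for bipartite multigraphs of multiplicity $q\ge2$ with $\alpha>q\beta$. Hsu asked whether the case $\alpha\le q\beta$ is in P.

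Hsu's reduction uses unboundedly many NTOMs. A single NTOM can rule out an EFX orientation [11, Observation 2], but one could still hope to decide existence efficiently when there are few.

### 1.1 Our Contribution

All our results concern bi-valued symmetric multigraphs with $\beta>0$, and self-loops are allowed. We call the decision problem EFX Orientation and write $k$ for the number of NTOMs.

Our first result shows that the smallest possible violation of Hsu's hypothesis is already intractable.

**Theorem 1.** *When $\alpha$ is part of the input, EFX Orientation is NP-complete, even if:*

1. *$G$ has exactly one heavy edge;*
2. *$G$ has multiplicity $3$ and is bipartite apart from two self-loops;*
3. *$\beta=1$ and $\alpha$ is an integer at most $|E(G)|$.*

Our second result shows that bringing the weights together does not help by itself.

**Theorem 2.** *Fix any $\alpha>\beta>0$ and $q\ge1$. EFX Orientation is NP-complete for multigraphs of multiplicity $q$ with these weights. Under the Exponential Time Hypothesis (ETH), it has no $f(k)\,|G|^{o(k)}$-time algorithm for any computable $f$.*

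Taking $q\ge\alpha/\beta$ answers Hsu's question negatively, unless P = NP. Most of our work goes into showing that these lower bounds are tight. The ratio in Theorem 1 has to grow, and for a fixed ratio the exponent in Theorem 2 has the right order.

**Theorem 3.** *If $G$ has $k\ge1$ NTOMs, then in time $|G|^{O(k\lceil\alpha/\beta\rceil)}$ one can find an EFX orientation or determine that none exists.*

This theorem does not restrict the multiplicity, the sizes of the NTOMs, or the other heavy components. The multiplicity in Theorem 1 is also optimal.

**Theorem 4.** *For multiplicity at most $2$, with the weights part of the input, EFX Orientation is in P when $k=1$ and in RP for every fixed $k$.*

Together, the four theorems cover every way of bounding the three parameters.

**Corollary 5.** *Let $K,Q\in\{1,2,\dots,\infty\}$ and $\rho\in(1,\infty]$. Restrict EFX Orientation to instances with $k\le K$, multiplicity at most $Q$ and $\alpha/\beta\le\rho$. The problem is NP-complete if $K=\infty$, or if $Q\ge3$ and $\rho=\infty$. In every other case it is in RP, and it is in P if moreover $K=1$ or $\rho<\infty$.*

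### 1.2 Related Work

For simple graphs with weights $0$ and $1$, Zeng and Mehta [16] characterized EFX orientability through a choice of one root in each tree of weight-$1$ edges. Blažej et al. [3] studied how the number and shapes of these trees affect the complexity, and encoded multicoloured independent sets by choices of roots. Theorem 2 adapts that idea to positive weights. Zeng [15] characterized the simple graphs that have EFX orientations under all valuations.

Hardness for multigraphs with a constant number of vertices is known [2, 8, 12], by reductions from Partition that use many distinct weights. As in [8], our proof of Theorem 1 forces a vertex to collect a target utility. Here, however, all the goods that it collects have the same weight.

Kanellopoulos et al. [12] decide the existence of envy-free (EF) orientations of simple graphs in time $2^h|G|^{O(1)}$, where $h$ is the number of edges of value at least $2$. They ask whether this extends to multigraphs. The proof of Theorem 1 shows that it does not, unless P = NP. They also ask for regimes in which EF and EFX differ in complexity. Theorem 3 and Proposition 8 give one in which EF is the harder problem.

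### 1.3 Organization

Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 The Multigraph Model

Let $G=(V,E)$, and let $|G|$ be the size of the instance. Weights are rational. We scale them so that $\beta=1$ and put $s=\lceil\alpha\rceil\ge2$. Thus
$$s-1<\alpha\le s<2\alpha .$$
The weight of an edge set $A$ is $\mathrm{wt}(A)$. A vertex values $A$ at the total weight of its incident edges in $A$.

For adjacent $x\ne y$, the *link* $E_{xy}$ is the set of edges joining them. A link is *heavy* if it contains a heavy edge, and *light* otherwise. A *class* is a link or the set of self-loops at a vertex. The *multiplicity* is the largest size of a class. A vertex is *plain* if it is incident to no heavy edge.

A *heavy component* is a component of the spanning subgraph formed by the heavy edges. It is an *NTOM* if it has at least two vertices and no heavy self-loop, its heavy links form a tree, and each of them contains an odd number of heavy edges.

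### 2.2 Fair Orientations

In a possibly partial orientation $\pi$, vertex $x$ *holds* the bundle $\pi_x$, and its *share* of $E_{xy}$ is $\pi_x\cap E_{xy}$. We compare shares by weight. We say that $x$ is *confined* to $E_{xy}$ if $\pi_x\subseteq E_{xy}$.

Vertex $y$ *envies* $x$ if it values $\pi_x$ above $\pi_y$. It *strongly envies* $x$ if it values $\pi_x\setminus\{e\}$ above $\pi_y$ for some $e\in\pi_x$. An orientation is EF if there is no envy and EFX if there is no strong envy. The removed edge may be worthless to $y$, which gives the following.

**Observation 6.** *If $y$ envies $x$ in an EFX orientation $\pi$, then $x$ is confined to $E_{xy}$. Hence $\pi_x=E_{xy}\setminus\pi_y$.*

### 2.3 Known Results

**Theorem 7** (Hsu [11]). *A bi-valued symmetric multigraph without NTOMs has an EFX orientation, computable in polynomial time.*

We also use these standard facts.

- Independent Set is NP-complete on cubic graphs [10].
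- SAT is NP-complete when each literal occurs at most twice [14].
- Multicoloured Independent Set asks for pairwise non-adjacent representatives of $k$ given vertex classes. It is NP-complete, and under ETH it has no $f(k)n^{o(k)}$-time algorithm on $n$-vertex graphs [7].
- A minimum-weight perfect matching can be found in polynomial time [9].
- A perfect matching with a prescribed number of red edges can be found in randomized polynomial time [13]. By subdividing edges, so can one of prescribed total weight, for polynomially bounded non-negative integer weights.

## 3 Proofs of NP-Completeness

Membership in NP is immediate throughout.

**Proof of Theorem 1.** Let $H$ be a cubic graph on $\nu$ vertices, and let $1\le\kappa\le\nu$. Set $\alpha=2\nu+\kappa+1$ and build $G$ as follows.

- Join two vertices $r,r'$ by a heavy edge, and put one light self-loop at each.
- For each $v\in V(H)$, add vertices $z_v$ and $x_v$. Join $r$ to $z_v$ by three light edges, and $z_v$ to $x_v$ by two light edges.
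- Give each edge of $H$ at $v$ a *port*: $z_v$ for one of the three, and $x_v$ for the other two.
- Colour $r$ and all $x_v$ black, and $r'$ and all $z_v$ white. For each edge of $H$, connect its two ports by one light edge if their colours differ, and otherwise by a path of two light edges through a new vertex.

Properties (1)–(3) hold.

Suppose that $H$ has an independent set $I$ of size $\kappa$. Give the heavy edge to $r'$. Direct each connecting path from one end to the other, toward the port of a vertex of $I$ if there is one.

- For $v\in I$, give $E_{rz_v}$ to $r$ and $E_{z_vx_v}$ to $z_v$. Then $z_v$ has utility $3$ and $x_v$ has utility $2$.
- For $v\notin I$, give two edges of $E_{rz_v}$ to $r$ and one to $z_v$, and split $E_{z_vx_v}$ equally. Then $z_v$ has utility at least $2$.

Every vertex holds an edge, and $r$ has utility exactly $\alpha$. The orientation is therefore EF.

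Conversely, take an EFX orientation. The vertices $r$ and $r'$ hold self-loops, so neither is envied. Hence $r'$ holds the heavy edge, and $r$ has utility at least $\alpha$. So $r$ holds at least $2\nu+\kappa$ edges of its $\nu$ triple links, and the set $I=\{v:E_{rz_v}\subseteq\pi_r\}$ has size at least $\kappa$.

Let $v\in I$. As $z_v$ does not envy $r$, it holds all three of its other edges. It is then not confined to a link, so $x_v$ does not envy it. Hence $x_v$ holds both of its other edges, and is not confined either.

If two vertices of $I$ were adjacent, both ports would hold an edge of the connecting path. Its middle vertex would hold nothing and would envy a port, contrary to Observation 6. So $I$ is independent. ∎

If we delete the self-loops and lower $\alpha$ by one, the same proof shows that deciding the existence of an EF orientation is NP-complete on loopless bipartite multigraphs with one heavy edge.

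**Proof of Theorem 2.** Let $H$ have non-empty vertex classes $V_1,\dots,V_k$, with no edge inside a class. Build $G$ on $V(H)$ and new vertices as follows.

- For each $i$, join a new vertex $c_i$ to every $v\in V_i$ by a heavy edge.
- Put a light self-loop at every $v\in V(H)$.
- For each edge $e=vw$ of $H$, add vertices $v_e,w_e$, heavy edges $vv_e$ and $ww_e$, and a light edge $v_ew_e$.

The heavy components are $k$ trees, and every vertex meets at most one light edge.

In an EFX orientation, the $i$-th tree has a vertex $r_i$ that holds no heavy edge. Its utility is at most $1<\alpha$, so it envies all its neighbours in the tree, and these hold no light edge. Every vertex outside $V(H)$ has a tree neighbour with a self-loop, so $r_i\in V_i$. If $r_ir_j$ were an edge of $H$, neither endpoint could hold the corresponding light edge. Thus $r_1,\dots,r_k$ are independent.

Conversely, given independent representatives $r_i$, direct each tree away from $r_i$. Give each edge $v_ew_e$ to an endpoint whose parent is not a representative. Only representatives can be envious, and each of their neighbours holds a single edge. This is EFX.

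Finally, add a separate component consisting of one light link with $q$ edges. It makes the multiplicity exactly $q$, and it has an EFX orientation. ∎

The next result shows that Theorem 3 has no EF analogue, unless P = NP. Its literal and clause vertices follow the SAT reductions of [12].

**Proposition 8.** *For any fixed $\alpha>\beta>0$, deciding whether a multigraph without NTOMs has an EF orientation is NP-complete.*

*Proof.* Take a formula in which each literal occurs at most twice. For each variable, join new vertices $a,b$ by two heavy edges and one light edge, and join $a$ to two literal vertices by one heavy edge each. Join each clause vertex to its literals by light edges. Add light self-loops until each literal meets exactly $s$ light edges. There is no NTOM.

The link $E_{ab}$ cannot be split equally. In an EF orientation $b$ has the larger share, so $a$ takes the heavy edge of some literal. That literal must hold all its $s$ light edges, and we set it to false. Every clause holds an edge, so the formula is satisfied.

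Conversely, take a satisfying assignment. Each true literal keeps its heavy edge and gives its clause edges away. Each false literal does the opposite. Each $b$ takes one heavy and one light edge. This is EF. ∎

## 4 EFX Orientations

We show that every EFX orientation has a short description, its *sketch*, from which some EFX orientation can be rebuilt. The reason is that demands shrink as they are passed on. Suppose that $x$ needs $t$ light edges. If it takes them from several neighbours, each neighbour needs fewer than $t$ edges to avoid envy. If it takes them from one neighbour and holds nothing else, that neighbour needs only $t-1$ edges to avoid strong envy. This is close in spirit to the minimal envied subsets of [5].

### 4.1 Technical Lemmas

A *balanced split* of a link is a partition into two parts whose difference in weight, the *gap*, is as small as possible. It can be found by trying all numbers of heavy and light edges.

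**Lemma 9.** *A balanced split of a heavy link has these properties.*

1. *The gap is at most $\alpha$, and the heavier part weighs at least $\alpha$.*
2. *If the link has at least two edges, both parts are non-empty.*
3. *If the link has a light edge and an odd number of heavy edges, the gap is at most $s-1$.*

*Proof.* Adding the edges one at a time to the lighter part gives a gap of at most $\alpha$, and some part contains a heavy edge. Any split into non-empty parts has a smaller gap than the trivial split. For (3), pair off edges of equal weight until one heavy edge and one or two light edges remain. This gives a gap of $\alpha-1$ or $|\alpha-2|$, and both are at most $s-1$. ∎

A *support* of a vertex is a heavy self-loop, or a heavy link in which its share is at least $\alpha$ and at least the other endpoint's share. The next lemma is a variant of Lemmas 6 and 7 of [11].

**Lemma 10.** *Let $R\subseteq V$ meet every NTOM. In polynomial time, the heavy links can be divided so that:*

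1. *every non-plain vertex outside $R$ has a support;*
2. *each heavy link either has a balanced split, or has an even number of heavy edges, equal shares, and one unoriented light edge, called pending.*

*Proof.* In each heavy component that has a heavy edge, choose starting vertices by the first rule that applies.

- Take its vertices in $R$.
- Take a vertex with a heavy self-loop.
- Take a cycle of heavy links. Give each of its vertices the heavier part of a balanced split of the next link.
- Take the ends of a heavy link with an even number of heavy edges. Divide it equally, leaving at most one light edge pending.

Some rule applies because $R$ meets every NTOM. Grow a spanning forest of heavy links from the starting vertices. Each newly reached vertex takes the heavier part of a balanced split of the link that reaches it. Give all other heavy links arbitrary balanced splits. ∎

For the rest of this subsection, $G$ is connected and has $k\ge1$ NTOMs, and $\pi$ is an EFX orientation of $G$.

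**Roots.** A tree has more vertices than links. So in each NTOM we can choose a *root*: a vertex whose share of each of its heavy links is at most the other endpoint's share.

For a root or plain vertex $x$, let $\Lambda_x$ be the set of edges of $\pi_x$ that lie in no heavy link. These edges are light, and $\Lambda_x=\pi_x$ if $x$ is plain. A root $r$ is

- *short* if $|\Lambda_r|<s$ and $\pi_r$ meets at most $s$ heavy links;
- *critical* if $\Lambda_r$ is an entire link with exactly $s$ edges and $\pi_r\ne\Lambda_r$.

**Reserved edges.** Order $\Lambda_x$ so that its first two edges lie in different classes, if possible. We will *reserve* for $x$ the set $\tau_x$ of its first $t_x$ edges. The ordering ensures that
$$t_x\ge2\ \text{ and }\ \tau_x\subseteq E_{xy}\quad\Longrightarrow\quad\Lambda_x\subseteq E_{xy}.\tag{1}$$

Put $t_r=s-1$ for critical roots and $t_r=\min(s,|\Lambda_r|)$ for other roots. All other vertices start with $t_x=0$. For a plain vertex $y$ and a neighbour $x$ with $t_x\ge2$, define
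$$d(y,x)=\begin{cases}|\tau_x\cap E_{xy}|-1&\text{if }\pi_x\subseteq E_{xy},\\ |\tau_x\cap E_{xy}|&\text{otherwise.}\end{cases}$$
Since $\pi$ is EFX, $d(y,x)\le|\pi_y|$. While some such pair has $t_y<d(y,x)$, raise $t_y$ to $d(y,x)$. No value exceeds $s$, so the process stops, and then
$$t_y\ge d(y,x)\quad\text{for all such pairs.}\tag{2}$$
Edges that are not reserved are *spare*.

**Lemma 11.** *There are at most $4ks$ pairs $(x,A)$ such that $A$ is a class meeting $\tau_x$.*

*Proof.* For a plain $y$ with $t_y>0$, let its parent be the vertex $x$ that caused its last increase. The values $d(y,x)$ never decrease, so $t_y=d(y,x)$ by (2). If $x$ is plain, (1) gives $t_y<t_x$. The parent relation therefore forms a forest whose trees start at the roots, and each vertex has at most one child per link.

We show by induction on $t_x$ that the subtree of a plain vertex $x$ contributes at most $4t_x-3$ pairs.

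- If $t_x=1$, then $x$ has no children.
- If $t_x\ge2$ and $\tau_x$ lies in one class, the subtree contributes at most $1+4(t_x-1)-3$.
- Otherwise, a class containing $j$ edges of $\tau_x$ contributes at most $1+(4j-3)$, including the subtree of its child. There are at least two such classes, so the total is at most $4t_x-4$.

The same bound per class shows that the tree of a root contributes at most $4s$. ∎

**Frozen vertices.** Let $N$ be the set of plain vertices $y$ with $t_y=0$. A component $C$ of $G[N]$ is *bare* if it has exactly $|C|-1$ edges and no spare edge leaves it. Under $\pi$, its vertices hold only those $|C|-1$ edges, so one of them holds nothing. Let $Z$ contain one such vertex from each bare component. Since $G$ is connected, a reserved edge leaves every bare component. Lemma 11 then gives $|Z|\le4ks$.

Let $S$ consist of the short roots, the vertices of $Z$, and all $x$ with $\pi_x=\tau_x\ne\emptyset$. Let $F$ be the smallest superset of $S$ that contains every vertex envied in $\pi$ by one of its members. We call its vertices *frozen*.

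The *sketch* of $\pi$ consists of the roots, the non-empty sets $\tau_x$, the sets $Z$ and $S$, and the bundles of the short roots. Parallel edges of equal weight are interchangeable, so we record only how many are used in each class. By Lemma 11, there are $|G|^{O(ks)}$ possible sketches.

**Lemma 12.** *The set $F$ and the bundles $\pi_x$ for $x\in F$ can be computed from the sketch in polynomial time. Moreover, let $x\in F$ and $y\notin F$ be adjacent.*

1. *If $E_{xy}$ is light, then $\pi_x\cap E_{xy}\subseteq\tau_x$.*
2. *If $E_{xy}$ is heavy, then it is a support of $y$ in $\pi$, and $y$ is not a root.*

*Proof.* The sketch gives the bundles of $S$. The bundle of a vertex determines whom it envies, and Observation 6 then gives the bundles of those vertices. Repeating this computes $F$.

A vertex of $F\setminus S$ is confined to a link with another frozen vertex. A vertex of $S$ holds only reserved edges, except for the shares of short roots in their heavy links. This proves (1).

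For a heavy link, it follows that either $y$ holds the whole link or $x$ is a root. In both cases the link supports $y$. In both cases $y$ is not a root, since a root never holds a whole heavy link and each NTOM has only one root. ∎

**Lemma 13.** *Given the sketch of $\pi$, an EFX orientation of $G$ can be computed in polynomial time.*

*Proof.* We use six steps.

*Step 1.* Orient all self-loops, all reserved edges and all edges incident to $F$ as in $\pi$.

The edges incident to $F$ will never move. So a frozen vertex will envy only the vertices that it envies in $\pi$. These are frozen and keep their bundles, so no frozen vertex will be strongly envious.

*Step 2.* Apply Lemma 10 to $G-F$. Let $R$ consist of the unfrozen roots and the vertices with a heavy link to $F$.

This set meets every NTOM of $G-F$. By Lemma 12, every unfrozen vertex that is neither plain nor a root now has a support. Every heavy link at an unfrozen root has a balanced split.

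*Step 3.* Give each vertex of $N\setminus F$ a spare edge, as follows. In a bare component, direct the edges away from its vertex in $Z$. Any other component of $G[N]$ has a spanning tree and one more incident spare edge. Assign that edge to an endpoint in the component, and direct the tree away from that endpoint. Carry out only the assignments to unfrozen vertices. By Lemma 12(1), they agree with Step 1.

Now every unfrozen vertex holds an edge. We claim that an unfrozen root $r$ has utility at least $s$. A heavy link that meets $\pi_r$ has at least two edges, so $r$ now holds an edge of it by Lemma 9(2). As $r$ is not short, there are two cases.

- If $r$ is not critical, it has $s$ reserved edges or holds edges in more than $s$ heavy links. Either way, it holds at least $s$ edges outside any one heavy link.
- If $r$ is critical, it has $s-1$ reserved edges and an edge of some heavy link.

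*Step 4.* In each light link with both ends outside $F$, hand out the unoriented edges one at a time, each to an endpoint whose share is currently smallest. If the shares are equal and only one edge remains, leave that edge pending.

An endpoint that receives an edge in this step does not finish with a strictly larger share. Together with Lemma 12(1), this gives:

> **(L)** If $y\notin F$ and $x$ has a strictly larger share of a light link $E_{xy}$, then the link is fully oriented. The share of $x$ is either $\tau_x\cap E_{xy}$ or one edge from Step 3.

**Claim.** After Step 4, if $y\notin F$ envies $x$, then one of the following holds.

- **(A)** The vertex $x$ is frozen and the envy is not strong.
- **(B)** The vertex $y$ is a critical root, and $E_{xy}$ consists of an odd number $h\ge3$ of heavy edges. Moreover, $y$ holds only $\tau_y$ and $(h-1)/2$ edges of this link.

Suppose first that $E_{xy}$ is heavy. It is not a support of $y$, so $x\notin F$ and the shares differ by at most $\alpha$. Hence $y$ holds less than $\alpha$ outside the link. It must then be a critical root that holds only its $s-1$ reserved edges outside the link. The gap exceeds $s-1$, so the link has no light edge by Lemma 9(3). Since $y$ holds an edge of some heavy link, (B) follows.

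Now suppose that $E_{xy}$ is light and that $x$ holds $c$ of its edges. Since $y$ holds an edge, $c\ge2$. By (L), $c=|\tau_x\cap E_{xy}|\le s$, and $y$ holds the rest of the link. In particular, $y$ is not a root.

If $y$ is plain, then $t_y<c$. By (2), we have $\pi_x\subseteq E_{xy}$ and $t_y=c-1$, so $y$ holds only $\tau_y$. An edge of $\pi_x\setminus\tau_x$ would be a spare edge held by $y$. Hence $\pi_x=\tau_x$ and $x\in S$, and (A) holds.

If $y$ is not plain, it holds weight at least $\alpha>s-1$ outside the link. Thus $c=s$ and $y$ holds no edge of the link. Then $\tau_x=E_{xy}$, and (1) gives $\Lambda_x=E_{xy}$. Since $t_x=s$, the vertex $x$ is not a critical root. Hence $\pi_x=\Lambda_x=\tau_x$ and $x\in S$, and (A) holds. This proves the Claim.

*Step 5.* While some pending edge has an endpoint that holds an edge outside its link, give the pending edge to the other endpoint. Then orient the remaining pending edges arbitrarily. This follows the idea of [11, Lemma 11].

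A link with a pending edge has equal shares, so the loop creates no envy. Call the links that still have a pending edge after the loop *residual*. Both ends of a residual link have non-empty bundles inside it, so these links are vertex-disjoint. The recipient of the last edge is confined to the link and is ahead by $1$, so it is not strongly envied. Any remaining strong envy is therefore of type (B).

*Step 6.* For each root $r$ that still envies a vertex $x$ as in (B), let $\Lambda_r=E_{ry}$. Move one heavy edge of $E_{rx}$ from $x$ to $r$, and give $\tau_r$ to $y$. We check the vertices whose bundles change.

*The vertex $r$.* It now has utility at least $2\alpha>s$ and the larger share of $E_{rx}$. The link $E_{ry}$ weighs $s$. Of each further link, $r$ held nothing. If such a link is heavy, it is a single edge by Lemma 9(2). If it is light, it was a single pending edge or has at most $s$ edges by (L). So $r$ envies nobody. It is confined to $E_{rx}$ and is ahead there by exactly one heavy edge, so nobody strongly envies it.

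*The vertex $x$.* It is not frozen, plain or a root, and it still holds weight at least $\alpha$ in $E_{rx}$. For each of its other links, the Claim and Step 5 needed only that $x$ holds at least $\alpha$ outside that link. So $x$ strongly envies nobody.

*The vertex $y$.* Before this step it held the last edge of $E_{ry}$, a spare edge belonging to $\pi_r$. So $y$ is not frozen and is not a root as in (B). The link $E_{ry}$ is not residual, because $r$ held an edge elsewhere, so $y$ is not an end of a residual link. Thus any envy toward $y$ was of type (B), and this step removes it. The only other vertex that values the edges gained by $y$ is $r$.

The resulting orientation is EFX. ∎

### 4.2 Proof of Theorem 3

Treat the connected components separately, using Theorem 7 for those without NTOMs. For each other component, enumerate the $|G|^{O(ks)}$ candidate sketches and run the procedure of Lemma 13 on each. Discard a candidate if some step cannot be carried out or if the output is not EFX. If an EFX orientation exists, its sketch is among the candidates and is not discarded. ∎

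### 4.3 Proof of Theorem 4

By Theorem 3 we may assume that $\alpha>2$, so $s\ge3$. We first treat the case in which every NTOM has a vertex that collects $s$ light edges.

Suppose that every link has at most two edges, with any number of self-loops allowed. Let $R$ consist of one *root* from each NTOM. Let $X$ be the set of plain vertices that have a two-edge link to a root, and let $Y$ be the set of other plain vertices. A component $C$ of $G[Y]$ is *needy* if it has exactly $|C|-1$ edges, each of its vertices has a neighbour outside $C$, and all these neighbours lie in $X\cup R$.

A *claim system* assigns pairwise disjoint sets of light edges as follows.

- Each root gets $s$ incident edges.
- Each needy component gets one edge leaving it.
- Each $x\in X$ gets two incident edges. If $x$ has only one two-edge link to a root, it may instead get one edge of that link.

**Lemma 14.** *If some EFX orientation gives every root at least $s$ light edges, then a claim system exists. From any claim system, an EFX orientation can be computed in polynomial time.*

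*Proof.* In such an orientation each root holds at least three edges, so no root is envied. A vertex of $X$ that holds fewer than two edges must therefore hold an edge of every two-edge link to a root. It then has only one such link.

Suppose that a needy component holds no edge leaving it. Then one of its vertices, $z$, holds nothing. An outside neighbour of $z$ is envied by $z$, so it holds a single edge, which joins it to $z$. We have just seen that no vertex of $X\cup R$ does so. Hence the orientation contains a claim system.

Conversely, take a claim system and apply Lemma 10 with the set $R$. No edge is pending, and each root receives the light edges of its heavy links. Orient the claimed edges toward their claimants.

Consider a component $C$ of $G[Y]$. If it has at least $|C|$ edges, or is needy, or has an edge to a non-plain vertex outside $R$, give each of its vertices one edge as in Step 3. Otherwise it is a tree containing a vertex $z$ with no neighbour outside $C$. Direct it away from $z$ and call it *hollow*.

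Now apply the following rules for as long as possible. Each applies at most once per tree or vertex.

- If a hollow tree meets an unoriented edge, use that edge and redirect the tree so that each vertex holds one edge. The tree is no longer hollow.
- If $x\in X$ holds both edges of a link and meets an unoriented edge, it takes that edge and releases one of the two.

Finally, orient the remaining self-loops. Give each other remaining edge in turn to an endpoint that holds nothing of its link.

Every share weighs at most $\alpha$, so non-plain vertices envy nobody. Suppose that a plain vertex $y$ envies $x$. If $y$ holds nothing, it is the vertex $z$ of a hollow tree. Then $x$ lies in that tree and holds a single edge.

Otherwise $y$ holds one edge and $x$ holds both edges of $E_{xy}$. Then $x$ claimed both, so $x\in X\cup R$. If $x$ were a root, then $y\in X$ and its only edge would lie in $E_{xy}$, which is impossible. So $x\in X$, and by the second rule it received nothing further. In neither case is the envy strong. ∎

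**Finding a claim system.** Try all orientations of the at most $k^2$ edges between roots. It remains to serve $X$ and the needy components while using at most $b_i$ edges at the $i$-th root, for known budgets $b_i$. Build an auxiliary graph as follows.

- Create a node for each light edge.
- Create a node for each needy component, adjacent to the nodes of the edges leaving it.
- For each $x\in X$, create nodes $x',x''$, both adjacent to the nodes of the edges at $x$. Join $x'$ to $x''$ if $x$ has the one-edge option. No other vertex of $X$ or needy component competes for that edge.
- Make the edge nodes pairwise adjacent. If the number of nodes is odd, add one node adjacent to all edge nodes.

Give an auxiliary edge colour $i$ if it represents a claim on an edge at the $i$-th root. We need a perfect matching with at most $b_i$ edges of colour $i$, for every $i$.

With at most one root, this is a minimum-weight perfect matching problem. For fixed $k$, give colour $i$ the weight $M^{i-1}$, where $M$ is one more than the number of nodes, and give uncoloured edges weight $0$. The total weight determines all colour counts. We can therefore test the polynomially many admissible totals in randomized polynomial time.

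**Reducing to this case.** Let $G$ have multiplicity at most $2$, and let $\pi$ be an EFX orientation. Each heavy link of an NTOM has exactly one heavy edge, so each NTOM has a vertex that holds no heavy edge. Take it as the root, and call it *poor* if it holds fewer than $s$ edges.

A poor root has utility less than $\alpha$. It envies every neighbour along a heavy link, and by EFX each of these holds only the heavy edge. Let $F$ be the closure under envy of all these neighbours. As in Lemma 12, the poor roots determine $F$ and its bundles. Utility increases along envy, so the vertices of $F$ have utility at least $\alpha>2$ and envy only along heavy links. Hence $F$ lies within the NTOMs of the poor roots and contains no root.

Form $G'$ from $G-F$ as follows. Whenever $y\notin F$ holds an edge joining it to $F$, add a self-loop of the same weight at $y$. In $G'$ the poor roots are plain, and every other remaining piece of their NTOMs has a heavy self-loop. So the NTOMs of $G'$ are exactly those whose roots are not poor. The orientation $\pi$ induces an EFX orientation of $G'$ in which these roots hold at least $s$ light edges.

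Moreover, any EFX orientation of $G'$, combined with the bundles of $F$, is EFX in $G$. Indeed, the vertices of $F$ envy only vertices of $F$, as in $\pi$. A vertex outside $F$ values a bundle of $F$ only when it is a poor root and that bundle is a single edge.

We therefore try all of the at most $(2|V|)^k$ choices of roots and poor roots. For each, we construct $G'$, search for a claim system, apply Lemma 14 and check the result. This proves Theorem 4. ∎

## 5 Discussion

For positive weights, Hsu's polynomial-time result extends to any fixed number of NTOMs when the ratio $\alpha/\beta$ is bounded. When the ratio is unbounded, it does not extend even to one heavy edge at multiplicity three, unless P = NP. Our algorithms rely on $\beta>0$ and make no claim about $\beta=0$.

Theorem 2 shows that $k$ must appear in the exponent of Theorem 3, under ETH. We do not know whether the ratio must appear there too.

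**Problem 1.** Can EFX Orientation be solved in time $f(k,\lceil\alpha/\beta\rceil)\,|G|^{O(k)}$ for some function $f$?

**Problem 2.** Can the algorithm of Theorem 4 be made deterministic for every fixed $k$?
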